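# Penalized nonparametric drift estimation under fractional Volterra noise, without recurrence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe one continuous path of a one-dimensional process with unknown drift. The noise is a Riemann–Liouville stochastic integral of known index $H\in(0,1)$, with a random volatility bounded by a known constant. We construct a penalized estimator and prove a non-asymptotic oracle inequality with a data-driven penalty. No Markov property, recurrence, stationarity or mixing is assumed. For $H=1/2$ we recover, up to constants, the oracle inequality of Löcherbach, Loukianova and Loukianov. For a bounded measurable drift and a Lipschitz volatility function bounded away from zero, we obtain an explicit risk bound on the whole line, with logarithmic factors, in terms of $H$ and the expected range of the path.

*Key words:* adaptive estimation, model selection, fractional noise, non-ergodic processes, self-normalized martingales.

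## 1 Introduction

Let $X$ be a real process satisfying

$$X_s=x+\int_0^s b(X_r)\,dr+B_s,\qquad B_s=\int_0^s k_H(s-r)\,\sigma_r\,dW_r,\qquad k_H(u)=\frac{u^{H-1/2}}{\Gamma(H+1/2)}, \tag{1.1}$$

where $W$ is a Brownian motion and $0<H<1$. We estimate $b$ from the path on $[0,t]$. The loss is the empirical norm

$$\|\hat b-b\|_t^2=\frac1t\int_0^t(\hat b-b)^2(X_s)\,ds .$$

For $H=1/2$ and $\sigma_r=\sigma(X_r)$, the process is a diffusion. Löcherbach, Loukianova and Loukianov (2011), cited below as [LLL], treat this case under positive recurrence, with polynomial moments for hitting times. Building on Comte et al. (2007), they show that penalized least squares on a compact interval $K$ satisfies

$$\mathbb E\|\hat b-b_K\|_t^2\le C\inf_m\Big(\|b_m-b_K\|^2+\frac{D_m}{t}\Big)+\frac{C}{t}. \tag{1.2}$$

Here $b_K=b1_K$, and $b_m$ is its projection on a model of dimension $D_m$. Other adaptive results for diffusions include Spokoiny (2000), Dalalyan (2005) and Comte and Genon-Catalot (2021). Loukianova and Loukianov (2008) study kernel estimators in the null recurrent case.

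For $H\ne1/2$, the process is in general neither Markov nor a semimartingale. With additive fractional Brownian noise, parametric likelihood methods go back to Kleptsyna and Le Breton (2002) and Tudor and Viens (2007). Saussereau (2014) and Comte and Marie (2019) study kernel estimators for $H>1/2$ and dissipative drifts. The latter show that the pathwise Nadaraya–Watson estimator converges to zero. They use a Skorokhod integral instead, and its computable approximation requires a second path. Comte and Marie (2021) and Marie (2023) work with many copies of the process, and Amorino et al. (2024) estimate the stationary density. We know of no published analogue of (1.2) for one path when $H\neq1/2$.

We prove two results.

First, we extend the oracle inequality to every $H\in(0,1)$, every bounded adapted volatility and every finite collection of finite-dimensional spaces of bounded square-integrable functions (Theorem 4.1). The drift need only be square integrable along the path. The penalty is computed from the data, the constants are explicit, and the bound holds for all $t>0$. Inequality (1.2) follows with no logarithmic loss (Corollary 4.3).

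Second, we evaluate the penalty for piecewise polynomials on the whole line (Theorem 4.4). Here $b$ is bounded and $\sigma_r=\sigma(X_r)$, with $\sigma$ Lipschitz and bounded away from $0$ and $\infty$. Put

$$R_t=1+\max_{[0,t]}X-\min_{[0,t]}X,\qquad t_*=t/\mathbb ER_t .$$

If $b$ has unknown Hölder smoothness $\alpha$, at most the polynomial degree plus one, the risk is bounded by

$$C(\log t)^C\Big(t_*^{-2\alpha/(2\alpha+1/H-1)}+t_*^{-(2-2H)}\Big).$$

No recurrence is required. We do not prove lower bounds, and we do not optimize the logarithmic factors.

The main idea is to whiten the data by a fractional filter and to apply the *inverse* filter to the test functions. The noise term is then a martingale. The drift term is a non-symmetric bilinear form that is coercive and bounded in the empirical norm, on every path.

Several tools are borrowed. The identity behind the coercivity is familiar from Galerkin methods for fractional equations (Ervin and Roop, 2006), and its role resembles that of the positive real condition of Ljung (1977). Selection by pairwise comparisons follows the pattern of Baraud et al. (2017). The deviation bound is the method of mixtures (de la Peña et al., 2009; Abbasi-Yadkori et al., 2011). Freezing the volatility over a short interval is the device of Fournier and Printems (2010).

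Section 2 gives the assumptions. Sections 3 and 4 treat non-adaptive and adaptive estimation. Section 5 collects probabilistic tools, Sections 6 and 7 control the penalty, and Section 8 proves the coercivity.

## 2 Model assumptions

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\mathbb R,dx)$. Those of $L^2(0,t)$ are $|\cdot|_2$ and $\langle\cdot,\cdot\rangle$. We put

$$\beta=\tfrac12-H,\qquad \nu=|\beta|,\qquad c=\sin(\pi H)=\cos(\pi\nu).$$

**Assumption 2.1.** $W$ is a Brownian motion for a filtration $(\mathcal F_s)$ satisfying the usual conditions. The process $\sigma$ is progressive and $|\sigma_s|\le\sigma_1$. The process $X$ is a continuous adapted solution of (1.1), where $b$ is Borel and $|b(X)|_2<\infty$ almost surely. The constants $H$ and $\sigma_1$ are known.

Uniqueness of the solution is not needed.

**Assumption 2.2.** The following deterministic objects are given.

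1. A finite totally ordered set $\mathcal M$, and finite-dimensional spaces $S_m$, $m\in\mathcal M$, of bounded square-integrable Borel functions.
2. For each unordered pair $\{m,m'\}$, possibly with $m=m'$, finite-dimensional spaces $S^1,\dots,S^n$ of such functions, called *blocks*, whose sum contains $S_m+S_{m'}$. On each block $\|\cdot\|$ is a norm, and functions from different blocks have zero product.
3. A number $q>0$ and weights $w_m\ge0$. We put $\Sigma=\sum_m e^{-w_m}$.

A single block $S_m+S_{m'}$ is allowed. The next assumption is used only for the explicit bound on the whole line.

**Assumption 2.3.** We have $x\in[0,1]$, $|b|\le b_0$ and $\sigma_s=\sigma(X_s)$, where $\sigma$ is Lipschitz and $0<\sigma_0\le\sigma\le\sigma_1$.

### 2.1 Example for models

Fix a degree $d\ge0$ and let $t\ge3$. Consider the integers $m\ge0$ with $2^m\le t^{H/(1-H)}$. Cut $[-\lceil t^2\rceil,\lceil t^2\rceil)$ into half-open dyadic *cells* of length $2^{-m}$. Let $S_m$ consist of the functions that are polynomials of degree at most $d$ on each cell and vanish elsewhere.

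We add the null model $\{0\}$ as the first element, with weight $0$, and take $w_m=m$ and $q=t^{-H/(1-H)}$. The blocks of a pair are the polynomial spaces on the cells of its finer partition. Here $\Sigma\le3$.

## 3 Non-adaptive drift estimation

For $\theta>0$, let

$$I^\theta v(s)=\frac1{\Gamma(\theta)}\int_0^s(s-r)^{\theta-1}v(r)\,dr .$$

Put $I^0=\mathrm{Id}$, and $I^{-\theta}=\frac d{ds}I^{1-\theta}$ for $0<\theta<1$. Let $\mathcal D=I^1L^2(0,t)$, which is dense in $L^2(0,t)$. For $v\in\mathcal D$ we have $I^{-\nu}v=I^{1-\nu}v'$ and $I^\nu v\in\mathcal D$.

**Proposition 3.1.** *The form $a(v,g)=\langle I^{-\beta}v,I^\beta g\rangle$ extends continuously from $\mathcal D\times\mathcal D$ to $L^2(0,t)\times L^2(0,t)$, and*

$$a(v,v)\ge c\,|v|_2^2,\qquad |a(v,g)|\le c^{-1}|v|_2\,|g|_2 .$$

The proof is in Section 8. We also use the smoothing operator

$$T_\tau v(s)=\frac1\tau\int_0^s e^{-(s-r)/\tau}v(r)\,dr .$$

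It is a contraction of $L^2(0,t)$ with values in $\mathcal D$, it preserves adaptedness, and it tends strongly to the identity as $\tau\to0$. For $H<1/2$, the Fourier multiplier of $I^{-\beta}T_\tau$ is $(i\omega)^\beta/(1+i\tau\omega)$. Hence

$$|I^{-\beta}T_\tau v|_2\le\tau^{-\beta}|v|_2 . \tag{3.1}$$

Put $U_s=\int_0^s\sigma_rdW_r$. By the stochastic Fubini theorem, $I^\beta B=U$ if $\beta\ge0$, and $B=I^\nu U$ if $\beta<0$. The observable process $Z=I^\beta(X-x)$ therefore satisfies

$$Z=I^{1+\beta}b(X)+U .$$

We now define the statistic $Y(v)=\int_0^t(I^{-\beta}v)\,dZ$ and check that

$$Y(v)=a\big(v,b(X)\big)+\int_0^t(I^{-\beta}v)_s\,\sigma_s\,dW_s . \tag{3.2}$$

If $H\le1/2$, then $Z$ is a semimartingale and $Y(v)$ is an Itô integral. Identity (3.2) holds for adapted $v\in\mathcal D$, and for all bounded progressive $v$ when $H=1/2$.

If $H>1/2$ and $v\in\mathcal D$ is adapted, put $u=I^\nu v$ and $Y(v)=u_tZ_t-\langle u',Z\rangle$. The contribution of $U$ is $\int u\,dU$. The contribution of $I^{1-\nu}g$ is continuous in $g\in L^2(0,t)$, because $1-\nu>1/2$. It equals $a(v,g)$ for $g\in\mathcal D$, hence for all $g$. This proves (3.2). For bounded progressive $v$, define $Y(v)$ as the limit in probability of $Y(T_\tau v)$ as $\tau\to0$. By Proposition 3.1 the limit exists and satisfies (3.2).

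For a function $h$ on $\mathbb R$, put

$$N(h)^2=|h(X)|_2^2+\|h\|^2 .$$

To each pair $\{m,m'\}$ we attach an integer $\ell$ and an operator $T$. If $H\ge1/2$, take $\ell=0$ and $T=\mathrm{Id}$. If $H<1/2$, take $T=T_{2^{-\ell}}$, where $\ell\ge0$ is the least integer such that

$$|Th(X)-h(X)|_2\le\frac{c^2}{2}N(h)\qquad\text{for all }h\in S_m+S_{m'} . \tag{3.3}$$

This integer exists because the space is finite-dimensional, and it is observable. Stochastic integrals are first defined for basis functions and deterministic $\ell$. They are then extended by linearity and evaluated at the selected $\ell$.

By Proposition 3.1 and (3.3),

$$a\big(Th(X),h(X)\big)+c\|h\|^2\ge\frac c2N(h)^2,\qquad h\in S_m+S_{m'} . \tag{3.4}$$

For $f\in S_m$ and $f'\in S_{m'}$, put $h=f'-f$ and $g=(f+f')/2$, and define the comparison

$$\Phi_{m,m'}(f,f')=\frac2t\Big[Y\big(Th(X)\big)-a\big(Th(X),g(X)\big)-c\,(h,g)\Big].$$

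It is antisymmetric: $\Phi_{m,m'}(f,f')=-\Phi_{m',m}(f',f)$. Finally, let

$$M(h)=\int_0^t\big(I^{-\beta}Th(X)\big)_s\sigma_s\,dW_s,\qquad \zeta_{m,m'}=\sup_{h\in S_m+S_{m'},\ N(h)\le1}|M(h)|,$$

$$A(f)^2=t\|f-b\|_t^2+\|f\|^2 .$$

**Proposition 3.2.** *Under Assumptions 2.1 and 2.2, almost surely, for all $f\in S_m$ and $f'\in S_{m'}$,*

$$t\,\Phi_{m,m'}(f,f')\le-\frac c4N(f'-f)^2+\frac8{c^3}A(f)^2+\frac8c\,\zeta_{m,m'}^2 .$$

**Proof.** Since $g=f+h/2$, identity (3.2) shows that the left side equals

$$2a\big(Th(X),(b-f)(X)\big)-2c(h,f)+2M(h)-a\big(Th(X),h(X)\big)-c\|h\|^2 .$$

By Proposition 3.1, the Cauchy–Schwarz inequality and (3.4), this is at most

$$2N(h)\big(A(f)/c+\zeta_{m,m'}\big)-\frac c2N(h)^2 .$$

Now use $2yz\le\frac c4y^2+\frac4cz^2$ and $(y+z)^2\le2y^2+2z^2$. ∎

Take $m'=m$. By (3.4), the linear system

$$Y(Th(X))=a\big(Th(X),\hat b_m(X)\big)+c(h,\hat b_m),\qquad h\in S_m,$$

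has a unique solution $\hat b_m\in S_m$. It satisfies $\Phi_{m,m}(f,\hat b_m)\ge0$ for all $f\in S_m$. We obtain the non-adaptive bound

$$N(\hat b_m-f)^2\le32c^{-4}A(f)^2+32c^{-2}\zeta_{m,m}^2 .$$

## 4 Adaptive drift estimation

Fix a pair $\{m,m'\}$, with its $n$ blocks and its operator $T$. Let $\varphi^j$ be the column vector formed by an $L^2(dx)$-orthonormal basis of $S^j$, and put $u^j=I^{-\beta}T\varphi^j(X)$. Define

$$G_j=\mathrm{Id}+\int_0^t\varphi^j(\varphi^j)^*(X_s)\,ds,\qquad Q_j=\int_0^tu^j_s(u^j_s)^*\,ds .$$

Let $\Lambda_j$ be the least number such that $Q_j+q\,\mathrm{Id}\preceq\Lambda_jG_j$. Put $w=w_m+w_{m'}+\ell+\log n$ and

$$V(m,m')=\sum_{j:\,Q_j\ne0}\Lambda_j\Big[\log\det(\mathrm{Id}+Q_j/q)+2w+2\log_+\Lambda_j\Big].$$

The penalty is

$$\operatorname{pen}(m)=\frac{8\sigma_1^2}{c\,t}\,\max_{m'\le m}V(m,m'). \tag{4.1}$$

The estimator $(\hat m,\hat b)$ minimizes, over $m\in\mathcal M$ and $f\in S_m$, the criterion

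$$\operatorname{Crit}(m,f)=\operatorname{pen}(m)+\max_{m'\in\mathcal M}\ \sup_{f'\in S_{m'}}\big[\Phi_{m,m'}(f,f')-\operatorname{pen}(m')\big].$$

By (3.4), $\Phi_{m,m'}$ is a quadratic function, strongly convex in $f$ and strongly concave in $f'$. Thus $\operatorname{Crit}(m,\cdot)$ is a finite maximum of strongly convex quadratic functions and has a unique minimizer. Ties in $m$ are broken by the order of $\mathcal M$.

When $H=1/2$, the estimator minimizes

$$\|f\|_t^2-\frac2t\int_0^tf(X_s)\,dX_s+\frac{\|f\|^2}t+\operatorname{pen}(m).$$

This is the contrast of [LLL], with a small ridge term and the penalty (4.1).

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, for every $H\in(0,1)$ and $t>0$,*

$$\mathbb E\|\hat b-b\|_t^2\le\frac{130}{\sin^4(\pi H)}\ \mathbb E\inf_{m\in\mathcal M,\ f\in S_m}\Big\{\|f-b\|_t^2+\frac{\|f\|^2}t+\operatorname{pen}(m)\Big\}+\frac{512\,\sigma_1^2\Sigma^2}{t\sin^2(\pi H)} .$$

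*If $H=1/2$ and all functions of the models vanish outside a set $K$, then $b$ may be replaced by $b_K$ on both sides.*

**Proof.** Proposition 5.1 below provides a random variable $\xi\ge0$ with $\mathbb E\xi\le2\Sigma^2$ such that, for all pairs,

$$\zeta_{m,m'}^2\le\sigma_1^2\big(V(m,m')+2\xi\big).$$

Take any $m$ and $f\in S_m$, and put

$$\Delta=\frac{8A(f)^2}{c^3t}+\frac{16\sigma_1^2\xi}{ct}.$$

By Proposition 3.2 and (4.1), for all $m'$ and $f'\in S_{m'}$,

$$\Phi_{m,m'}(f,f')\le-\frac c{4t}N(f'-f)^2+\operatorname{pen}(m)+\operatorname{pen}(m')+\Delta . \tag{4.2}$$

In particular $\operatorname{Crit}(m,f)\le2\operatorname{pen}(m)+\Delta$. By antisymmetry and (4.2),

$$\operatorname{Crit}(\hat m,\hat b)\ge\operatorname{pen}(\hat m)-\Phi_{m,\hat m}(f,\hat b)-\operatorname{pen}(m)\ge\frac c{4t}N(\hat b-f)^2-2\operatorname{pen}(m)-\Delta .$$

Since $(\hat m,\hat b)$ is a minimizer,

$$\|\hat b-f\|_t^2\le\frac1tN(\hat b-f)^2\le\frac{16\operatorname{pen}(m)+8\Delta}{c}.$$

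Consequently

$$\|\hat b-b\|_t^2\le2\|\hat b-f\|_t^2+2\|f-b\|_t^2\le\frac{130}{c^4}\frac{A(f)^2}t+\frac{32}c\operatorname{pen}(m)+\frac{256\sigma_1^2\xi}{c^2t}.$$

This holds almost surely for all $(m,f)$ at once. Take the infimum and then the expectation.

For the last assertion, note that $a(h(X),b(X))=\langle h(X),b_K(X)\rangle$ when $H=1/2$ and $h$ vanishes outside $K$. So $b_K$ can replace $b$ in Proposition 3.2. ∎

**Remark 4.2.** The proof is unchanged if $b(X_s)$ is replaced by any progressive process with square-integrable paths. For $H>1/2$, the Mandelbrot–van Ness fractional Brownian motion equals $B_s+\int_0^s\rho_rdr$, where $\sigma$ is constant, $\rho$ is $\mathcal F_0$-measurable and $\mathbb E\rho_r^2=Cr^{2H-2}$. The theorem therefore covers this noise too, with larger constants and an additional term $Ct^{2H-2}$. For $H<1/2$ we treat only the kernel in (1.1).

We first deduce (1.2).

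**Corollary 4.3.** *Let $H=1/2$ and $K=[0,1]$, and let the diffusion and the models satisfy Assumptions 2.1 and 2.2 of [LLL]. Add the null model and order the models by dimension. Take the single block $S_m+S_{m'}$ for each pair, $w_m=D_m$ and $q=t$. Then $\hat b$ satisfies (1.2) for all $t\ge1$, with $C$ independent of $t$.*

**Proof.** Under these assumptions $\Sigma$ is bounded, $|b|\le b_0$ on $K$, and all models lie in one space $\mathcal S_t$. The invariant probability $\mu$ has a density between $p_0>0$ and $p_1<\infty$ on $K$. We use two results of [LLL].

- Their Proposition 5.1 gives $\mathbb E\|f\|_t^2\le\kappa\|f\|^2$ for $f$ supported in $K$, with $\kappa$ bounded for $t\ge1$.
- Their Theorem 6.1, with $p=4$, gives $\mathbb P(\Omega_t^c)\le C/t$, where
$$\Omega_t=\Big\{\tfrac12\mu(h^2)\le\|h\|_t^2\le\tfrac32\mu(h^2)\ \text{ for all }h\in\mathcal S_t\Big\}.$$

Here $Q_1=G_1-\mathrm{Id}$. On $\Omega_t$, the eigenvalues of $Q_1/t$ lie in $[p_0/2,3p_1/2]$. For $m'\le m$ we get $\Lambda_1\le1+2/p_0$, $w\le2D_m$ and

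$$\log\det(\mathrm{Id}+Q_1/t)\le2D_m\log(1+3p_1/2).$$

Thus $\operatorname{pen}(m)\le CD_m/t$ on $\Omega_t$. In Theorem 4.1, choose $(m,b_m)$ on $\Omega_t$ and the null model on $\Omega_t^c$. Since $\|b_m\|\le b_0$ and the null model has zero penalty, (1.2) follows. ∎

For $H\ne1/2$, the approximation term in Theorem 4.1 involves $b$ wherever the path goes. We therefore estimate $b$ on the whole line. From now on, $b_m$ is the $L^2(dx)$-projection of $b$ on polynomials of degree at most $d$, taken on each dyadic interval of length $2^{-m}$.

**Theorem 4.4.** *Grant Assumptions 2.1 and 2.3, and use the models of Section 2.1. For every $H\in(0,1)$ and $t\ge3$,*

$$\mathbb E\|\hat b-b\|_t^2\le C\inf_{m\ge0}\Big\{\mathbb E\|b_m-b\|_t^2+(\log t)^C\,\frac{2^{m(1/H-1)}}{t_*}\Big\}+C(\log t)^C\,t_*^{2H-2}\,1_{\{H>1/2\}} .$$

*The constant $C$ depends only on $H,d,b_0,\sigma_0,\sigma_1$ and the Lipschitz constant of $\sigma$.*

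**Proof.** The null model shows that the risk is at most $C$. Since $t_*\le t$, we may assume that $t$ is large and that $2^{m(1/H-1)}\le t$, so that $m\in\mathcal M$.

Put $\delta=2^{-m}$ and $L=(\log t)^2$. All pairs $\{m,m'\}$ with $m'\le m$ have the same blocks and the same $\ell$. We index the blocks by their cells $P$. The path visits at most $2R_t/\delta$ cells, and $Q_P=0$ for the others.

Outside an event of probability at most $C/t$, the path stays in $(-t^2,t^2)$, we have $\ell\le C\log t$, and

$$\sum_{P\text{ visited}}\Lambda_P\le L^C\Big(R_t\,\delta^{1-1/H}+R_t^{2-2H}t^{2H-1}1_{\{H>1/2\}}\Big). \tag{4.3}$$

The first property follows from Lemma 5.2. The other two follow from Propositions 6.2 and 7.1 when $H\ne1/2$. When $H=1/2$, they follow from $\ell=0$ and $\Lambda_P\le1+q$.

On this event, $n$, $1/q$, $\Lambda_P$ and the norms of $G_P$ and $Q_P$ are at most $t^C$. Each bracket in $V(m,m')$ is therefore at most $C\log t$. Hence $t\operatorname{pen}(m)$ is bounded by the right side of (4.3), with a larger $C$.

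In Theorem 4.1, choose on this event $f=b_m$ on the visited cells and $f=0$ elsewhere. Then $\|f-b\|_t=\|b_m-b\|_t$ and $\|f\|^2\le2b_0^2R_t$. On the complement, choose the null model. For $H>1/2$, Jensen's inequality gives $\mathbb ER_t^{2-2H}\le(\mathbb ER_t)^{2-2H}$, which completes the proof. ∎

**Corollary 4.5.** *In the setting of Theorem 4.4, let $b$ belong to a Hölder ball of order $\alpha\in(0,d+1]$ on $\mathbb R$. Then*

$$\mathbb E\|\hat b-b\|_t^2\le C(\log t)^C\Big(t_*^{-2\alpha/(2\alpha+1/H-1)}+t_*^{-(2-2H)}\Big).$$

*Moreover, for $M_0\ge1$:*

1. *If $yb(y)\le0$ for $|y|\ge M_0$, then $t_*\ge t^{1-H}/(C\log t)$.*
2. *If $\operatorname{sgn}(y)\,b(y)\le-\gamma<0$ for $|y|\ge M_0$, then $t_*\ge t/(C(\log t)^C)$.*

*The constants also depend on the ball, on $M_0$ and on $\gamma$.*

**Proof.** We have $\sup|b_m-b|\le C2^{-m\alpha}$, and $t_*\ge1/C$ because $\mathbb ER_t\le Ct$. Choose $2^m$ of order $(1\vee t_*)^{1/(2\alpha+1/H-1)}$.

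For the last two assertions, put

$$\Theta=\sup_{0\le r\le s\le t}\frac{|B_s-B_r|}{(1+s-r)^H}.$$

Apply (5.1) and (5.2) below, with $p$ of order $\log t$, to pairs of integer times and to unit intervals. This shows that each fixed $L^p$-norm of $\Theta$ is $O(\sqrt{\log t})$.

If $X_s>M_0$, let $r$ be the last time before $s$ at which $X=M_0$. Then

$$X_s\le M_0+\Theta(1+s-r)^H-\gamma(s-r),$$

with $\gamma=0$ in the first case. The same argument applies below $-M_0$. Hence $R_t\le C(1+\Theta t^H)$ in the first case and $R_t\le C(1+\Theta^{1/(1-H)})$ in the second. ∎

The first case includes the restoring condition of [LLL], with no lower bound on its strength.

## 5 Probabilistic tools

### 5.1 Deviation inequality

**Proposition 5.1.** *Under Assumptions 2.1 and 2.2, there is a random variable $\xi\ge0$ with $\mathbb E\xi\le2\Sigma^2$ such that, almost surely, $\zeta_{m,m'}^2\le\sigma_1^2(V(m,m')+2\xi)$ for all $m,m'$.*

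**Proof.** Fix a pair, a block $j$ and a deterministic value of $\ell$. The vector

$$M_j=\sigma_1^{-1}\int_0^tu^j_s\sigma_s\,dW_s$$

is the terminal value of a continuous local martingale, whose bracket $Q'_j$ satisfies $Q'_j\preceq Q_j$. For each deterministic $\theta$, the variable $\exp(\theta^*M_j-\theta^*Q_j'\theta/2)$ has mean at most one. Integrating over $\theta\sim\mathcal N(0,q^{-1}\mathrm{Id})$, we find that

$$\Xi_j=\det(\mathrm{Id}+Q'_j/q)^{-1/2}\exp\Big(\tfrac12M_j^*(Q'_j+q\,\mathrm{Id})^{-1}M_j\Big)$$

has mean at most one. Since $G_j^{-1}\preceq\Lambda_j(Q'_j+q\,\mathrm{Id})^{-1}$,

$$M_j^*G_j^{-1}M_j\le\Lambda_j\big[\log\det(\mathrm{Id}+Q_j/q)+2\log\Xi_j\big].$$

The inequality $\log y\le y$, applied to $y=\Xi_je^{-w}/\Lambda_j$, gives

$$\Lambda_j\log\Xi_j\le\Lambda_j(w+\log_+\Lambda_j)+\Xi_je^{-w}.$$

Let $\xi$ be the sum of $\Xi_je^{-w}$ over all pairs, blocks and values of $\ell$. Then

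$$\mathbb E\xi\le\Sigma^2\sum_{\ell\ge0}e^{-\ell}\le2\Sigma^2 .$$

The quantity $N(h)^2$ is additive over blocks. So Cauchy–Schwarz gives $\zeta_{m,m'}^2\le\sigma_1^2\sum_jM_j^*G_j^{-1}M_j$, at the selected value of $\ell$. Finally, $M_j=0$ almost surely on $\{Q_j=0\}$. ∎

### 5.2 Local Gaussian approximation

Until the end of Section 7, Assumption 2.3 is in force, $t$ is large and $L=(\log t)^2$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability at most $Ce^{-L/C}$, uniformly in the parameters. An intersection of $t^C$ such events still holds w.o.p. Conditional expectations indexed by time are taken jointly measurable.

For $0<u\le1$ and $s\ge u$, put

$$\tilde X_s=x+\int_0^{s-u}b(X_r)\,dr+\int_0^{s-u}k_H(s-r)\sigma(X_r)\,dW_r+\sigma(X_{s-u})\int_{s-u}^sk_H(s-r)\,dW_r .$$

Given $\mathcal F_{s-u}$, this variable is Gaussian, with standard deviation between $u^H/C$ and $Cu^H$. Let

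$$\pi_s=\mathbb P\big(|X_s-\tilde X_s|>Lu^{\min(1,2H)}\ \big|\ \mathcal F_{s-u}\big).$$

**Lemma 5.2.** *Fix $u,v\in[t^{-C},1]$. W.o.p.,*

$$\sup_{r,s\le t,\ |s-r|\le v}|X_s-X_r|\le Lv^H\qquad\text{and}\qquad\int_u^t\pi_s\,ds\le u .$$

**Proof.** The increment $B_s-B_r$ is the terminal value of a martingale with bracket at most $C|s-r|^{2H}$. The Burkholder–Davis–Gundy inequality gives, for $p\ge2$,

$$\|B_s-B_r\|_{L^p}\le C\sqrt p\,|s-r|^H . \tag{5.1}$$

Dyadic chaining then gives, for every interval $J$ and $p\ge2/H$,

$$\Big\|\sup_{r,s\in J}|B_s-B_r|\Big\|_{L^p}\le C\sqrt p\,|J|^H . \tag{5.2}$$

Both bounds hold for $X$ on intervals of length at most $2$, since $b$ is bounded. Markov's inequality with $p=L$ and a union bound prove the first assertion.

Next,

$$X_s-\tilde X_s=\int_{s-u}^sb(X_r)\,dr+\int_{s-u}^sk_H(s-r)\big(\sigma(X_r)-\sigma(X_{s-u})\big)\,dW_r .$$

By the Burkholder–Davis–Gundy and Minkowski inequalities, its $L^p$-norm is at most $b_0u+Cp\,u^{2H}$. Taking $p$ to be a small multiple of $L$ gives $\mathbb E\pi_s\le Ce^{-L/C}$. Markov's inequality proves the second assertion. ∎

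**Lemma 5.3.** *Let $\psi$ be progressive with values in $[0,1]$, and put $\bar\psi_s=\mathbb E(\psi_s\mid\mathcal F_{s-u})$. For a deterministic interval $J\subset[u,t]$, with probability at least $1-2e^{-L}$,*

$$\int_J\psi\le2\int_J\bar\psi+uL\qquad\text{and}\qquad\int_J\bar\psi\le2\int_J\psi+2uL .$$

**Proof.** On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Fix $\theta\in[0,u)$, and sum over the times $\theta+iu$, $i\in\mathbb N$, that lie in $J$. Successive conditioning gives

$$\mathbb E\exp\sum(\psi-2\bar\psi)\le1,\qquad\mathbb E\exp\sum(\bar\psi/2-\psi)\le1 .$$

By Jensen's inequality in $\theta$, the same bounds hold with $\sum$ replaced by $u^{-1}\int_J$. Apply Markov's inequality. ∎

## 6 Control of the penalty for $H>1/2$

Fix a model $m$ of Section 2.1 and put $\delta=2^{-m}$. Recall that $t^{-C}\le q\le\delta\le1$.

**Lemma 6.1.** *W.o.p., for every cell $P$ and every interval $J\subset[0,t]$ of length $v\le1$,*

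$$\int_J1_P(X_s)\,ds\le L^C\delta\,v^{1-H}.$$

**Proof.** The bound is trivial for $v\le\delta^{1/H}$. By covering and a union bound, it suffices to treat one cell, with centre $z$, and the trace $J$ on $[0,t]$ of one dyadic interval of length $v\in[\delta^{1/H},1]$. Put

$$O(\rho)=\int_J1\{|X_s-z|\le\rho\}\,ds,\qquad F(y)=\frac{O(yv^H)}{yv}.$$

We must show that $F(\delta v^{-H})\le L^C$ w.o.p. Note that $F(y)\le1/y$ always.

Choose $A_0>0$ such that $\theta=H(1+1/A_0)<1$. Let $\delta\le y\le L^{-A_0}$, and put

$$\rho=yv^H,\qquad u=yv/L,\qquad y'=4(y/L)^H .$$

Then $Lu\le\rho\le u^H$, $\ y'v^H=4u^H$ and $y'\ge y^\theta$.

Let $p$ be the conditional Gaussian density of $\tilde X_s$. For $|e|\le u^H$ and every $a$, we have $p(a+e)+p(a-e)\ge p(a)/C$. Hence

$$p(a)\le Cu^{-H}\int_{|e|\le u^H}p(a+e)\,de .$$

Integrate this over $|a-z|\le2\rho$. Outside an event of conditional probability $\pi_s$, we have $|X_s-\tilde X_s|\le\rho$. Therefore

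$$\mathbb P\big(|X_s-z|\le\rho\mid\mathcal F_{s-u}\big)\le C\frac\rho{u^H}\,\mathbb P\big(|X_s-z|\le4u^H\mid\mathcal F_{s-u}\big)+C\pi_s .$$

Integrate over $J\cap[u,t]$. Apply Lemma 5.3 to both indicators and Lemma 5.2 to $\pi$. The times before $u$ contribute at most $u$. We obtain, w.o.p.,

$$O(\rho)\le C\rho u^{-H}O(4u^H)+CuL,$$

that is, $F(y)\le C\big(F(y')+1\big)$.

Start from $y=\delta v^{-H}\ge t^{-C}$ and iterate the deterministic map $y\mapsto y'$ until $y>L^{-A_0}$. Since $y'\ge y^\theta$, this takes at most $C\log L$ steps. At the last value, $F\le L^{A_0}$. Hence, w.o.p.,

$$F(\delta v^{-H})\le(2C)^{C\log L}L^{A_0}\le L^{C'}.\qquad∎$$

**Proposition 6.2.** *If $H>1/2$, then (4.3) holds w.o.p.*

**Proof.** Since $0<\nu<1/2$, the operator $(I^\nu)^*I^\nu$ has the nonnegative kernel

$$\frac1{\Gamma(\nu)^2}\int_{r\vee s}^t(y-s)^{\nu-1}(y-r)^{\nu-1}\,dy\le C|s-r|^{2H-2}.$$

Let $h$ be supported in a cell $P$. Using $2|h(X_s)h(X_r)|\le(h^2(X_s)+h^2(X_r))1_P(X_s)1_P(X_r)$, we get

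$$|I^\nu h(X)|_2^2\le CA_P\,|h(X)|_2^2,\qquad A_P=\sup_{s\le t}\int_0^t|s-r|^{2H-2}1_P(X_r)\,dr .$$

Thus $\Lambda_P\le CA_P+q$.

We split the integral defining $A_P$. The region $|s-r|\le\delta^{1/H}$ contributes at most $C\delta^{2-1/H}$. By Lemma 6.1, a dyadic shell on which $|s-r|$ is of order $v\in[\delta^{1/H},1]$ contributes at most $L^C\delta v^{H-1}$. These shells sum to at most $L^C\delta^{2-1/H}$.

Let $n_P$ be the number of intervals $[i,i+1]\cap[0,t]$, $i\in\mathbb N$, during which $X$ visits $P$. By Lemma 6.1, the region $|s-r|>1$ contributes at most

$$L^C\delta\sum_{i=1}^{n_P}i^{2H-2}\le CL^C\delta\,n_P^{2H-1}.$$

By Lemma 5.2 with $v=1$, we have $\sum_Pn_P\le CtL/\delta$ w.o.p. At most $2R_t/\delta$ cells are visited, so Hölder's inequality gives

$$\delta\sum_Pn_P^{2H-1}\le CR_t^{2-2H}(tL)^{2H-1}.$$

Summing over the visited cells and using $q\le\delta$ proves (4.3). ∎

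## 7 Control of the penalty for $H<1/2$

Again fix a model $m$ of Section 2.1 and put $\delta=2^{-m}$.

**Proposition 7.1.** *If $H<1/2$, then w.o.p. $2^{-\ell}\ge L^{-C}\delta^{1/H}$ and (4.3) holds.*

**Proof.** By (3.1), $\Lambda_P\le2^{\ell(1-2H)}+q$. The first assertion thus gives $\Lambda_P\le L^C\delta^{2-1/H}$, and (4.3) follows by counting the visited cells. It remains to check (3.3) for one suitable deterministic value of $\tau$.

Let $\eta$ be the largest power of $2$ not exceeding $\delta L^{-4}$. Put

$$u=(\eta L)^{1/H},\qquad\varepsilon=\eta/L .$$

Then $Lu^{2H}\le\varepsilon$ and $uL\le\delta/L$. Let $\tau$ be the largest power of $2$ with $L(\tau L)^H\le\varepsilon$. Then

$$L^{-C}\delta^{1/H}\le\tau\le\delta/L .$$

Write $o_\varepsilon h(y)=\sup_{|z|\le\varepsilon}|h(y+z)-h(y)|$.

*Step 1: one polynomial on one cell.* Fix $h$ in one block, with $\sup|h|=1$. It is a piecewise polynomial on the dyadic grid of mesh $\eta$. Let $J$ be an interval of this grid and $J^*$ its union with its two neighbours. Then

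$$\int_J(o_{2\varepsilon}h)^2\le C\,\frac\varepsilon\eta\int_{J^*}h^2 . \tag{7.1}$$

Indeed, by equivalence of norms on polynomials, the integrand is at most $C\eta^{-1}\int_{J^*}h^2$ within distance $2\varepsilon$ of the endpoints of $J$. Elsewhere it is at most $C\varepsilon^2\eta^{-3}\int_Jh^2$.

Write $\mathbb E_s$ for conditional expectation given $\mathcal F_{s-u}$. Suppose $J$ comes within distance $Lu^H$ of the conditional mean of $\tilde X_s$. Then the logarithmic derivative of the conditional density is at most $CL/u^H=C/\eta$ in absolute value on $J^*$. So this density varies by a bounded factor on $J^*$. The other intervals have total conditional probability at most $Ce^{-L}$. Summing (7.1) gives

$$\mathbb E_s(o_{2\varepsilon}h)^2(\tilde X_s)\le\frac CL\,\mathbb E_sh^2(\tilde X_s)+Ce^{-L}. \tag{7.2}$$

On the event $|X_s-\tilde X_s|\le\varepsilon$, we have

$$h^2(\tilde X_s)\le2h^2(X_s)+2(o_{2\varepsilon}h)^2(\tilde X_s),\qquad o_\varepsilon h(X_s)\le2\,o_{2\varepsilon}h(\tilde X_s).$$

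Insert the first inequality in (7.2) and absorb the oscillation term, which is possible for large $t$. The second inequality then yields

$$\mathbb E_s(o_\varepsilon h)^2(X_s)\le\frac CL\,\mathbb E_sh^2(X_s)+C\pi_s+Ce^{-L}.$$

Apply Lemma 5.3 on $[u,t]$ to $(o_\varepsilon h)^2(X)/4$ and to $h^2(X)$, and use Lemma 5.2. W.o.p.,

$$|o_\varepsilon h(X)|_2^2\le\frac CL|h(X)|_2^2+CuL\le\frac CLN(h)^2 . \tag{7.3}$$

The last step uses $\|h\|^2\ge\delta/C$ and $uL\le\delta/L$.

*Step 2: all of $S_m$.* In each block, take a $\delta t^{-2}$-net of the unit sphere for the supremum norm. These nets contain at most $t^C$ functions in total, so (7.3) holds w.o.p. for all of them.

On this sphere, $|o_\varepsilon h(X)|_2^2$ and $N(h)^2$ are $Ct$-Lipschitz in $h$, and $N(h)^2\ge\delta/C$. Hence (7.3) extends to the sphere with a larger constant, and then to the block by homogeneity.

A general $h\in S_m$ is a sum $\sum_Ph_P$ over cells. Since $\varepsilon\le\delta$, we have $(o_\varepsilon h)^2\le3\sum_P(o_\varepsilon h_P)^2$. Also $N(h)^2=\sum_PN(h_P)^2$. Thus, w.o.p., $|o_\varepsilon h(X)|_2^2\le CL^{-1}N(h)^2$ for all $h\in S_m$.

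*Step 3: smoothing.* For $v=h(X)$, Jensen's inequality gives

$$(v-T_\tau v)^2(s)\le e^{-s/\tau}v_s^2+\frac1\tau\int_0^s(v_s-v_{s-r})^2e^{-r/\tau}\,dr .$$

By Lemma 5.2, w.o.p. $|X_s-X_{s-r}|\le\varepsilon$ whenever $r\le\tau L$. The values $r>\tau L$ have total weight at most $e^{-L}$. Using $\sup h^2\le C\|h\|^2/\delta$, we get

$$|v-T_\tau v|_2^2\le(\tau+4te^{-L})\sup h^2+|o_\varepsilon h(X)|_2^2\le\frac CLN(h)^2 .$$

For large $t$ we have $C/L\le c^4/4$, so (3.3) holds with $T_\tau$. Therefore $2^{-\ell}\ge\tau$. ∎

## 8 Proof of Proposition 3.1

The case $\nu=0$ is immediate. Changing the sign of $\beta$ exchanges the two arguments of $a$. So it suffices to treat

$$a(v,g)=\langle I^{-\nu}v,I^\nu g\rangle,\qquad0<\nu<1/2 .$$

Use the unitary Fourier transform on $\mathbb R$, and put $[z]^2=\int|\omega|^{2\nu}|\hat z(\omega)|^2d\omega$. Let $\mathcal H$ be the space of real $z\in L^2(\mathbb R)$ supported in $[0,t]$ with $[z]<\infty$, with its Sobolev norm. The space $C_c^\infty(0,t)$ is dense in $\mathcal H$. Since $\nu<1/2$, the space $\mathcal H$ contains every function of bounded variation supported in $[0,t]$.

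For $0<\theta<1$, let $\partial^\theta$ be the Fourier multiplier $(i\omega)^\theta$. On square-integrable functions supported in $[0,t]$, it agrees with $\frac d{ds}I^{1-\theta}$ in the sense of distributions.

Take $v\in\mathcal D$, extended by zero, and put $z_v=1_{[0,t]}I^\nu v\in\mathcal H$. The semigroup property of fractional integrals gives, on $(0,t)$,

$$\partial^\nu z_v=v,\qquad\partial^{2\nu}z_v=\partial^\nu v=I^{-\nu}v .$$

The first identity and Plancherel's theorem give $[z_v]\ge|v|_2$. The second gives, for $z\in C_c^\infty(0,t)$,

$$\langle I^{-\nu}v,z\rangle=\int(i\omega)^\nu\,\hat v\,\overline{\hat z}\,d\omega=\int(i\omega)^{2\nu}\,\widehat{z_v}\,\overline{\hat z}\,d\omega . \tag{8.1}$$

All three expressions are continuous in $z\in\mathcal H$, so (8.1) holds on $\mathcal H$.

Take $z=z_v$. We have $(i\omega)^{2\nu}=|\omega|^{2\nu}e^{i\pi\nu\operatorname{sgn}\omega}$, and $|\widehat{z_v}|^2$ is even. Hence

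$$a(v,v)=\cos(\pi\nu)\,[z_v]^2\ge c\,|v|_2^2 .$$

The middle expression in (8.1) gives $|a(v,g)|\le|v|_2\,[z_g]$ for all $v,g\in\mathcal D$. With $v=g$, this reads $c[z_g]^2\le|g|_2[z_g]$, so $[z_g]\le|g|_2/c$. Therefore

$$|a(v,g)|\le c^{-1}|v|_2\,|g|_2 .$$

Both inequalities extend to $L^2(0,t)$ by density. ∎
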